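\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Ot}{\widetilde O}
\begin{document}

\title{Column Replacement over Any Commutative Ring in Softly Quadratic Time: Determinant, Characteristic Polynomial and Products with the Adjoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Column Replacement over Any Commutative Ring}
\institute{}
\maketitle

\begin{abstract}
Suppose that matrices of order $n$ are multiplied in $O(n^\beta)$ operations. Over an arbitrary commutative ring, the best method known to us for finding the determinant after each of a series of column replacements is to compute it anew, in $O(n^\beta)$ operations. We give a deterministic method that needs $O(n^2\log^3 n\log\log n)$ operations in the worst case, after an initialization of cost $\Ot(n^\beta)$. It accepts any change of rank one, returns the whole characteristic polynomial, and multiplies the adjoint matrix by a vector at the same cost. It uses no divisions, zero tests or pivots, and it has polylogarithmic depth. For changes of rank one its cost is optimal among division-free programs, up to logarithmic factors. For integer matrices with $b$-bit entries that stay nonsingular, a randomized variant finds the exact determinant after each column replacement in $\Ot(n^2b)$ bit operations.
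\end{abstract}

\section{Statement of the problem}

Let $A$ be a matrix of order $n$ over a commutative ring $R$ with identity. We denote its adjoint by $A^*$ and write its characteristic polynomial in the reversed form
$\chi_A(z)=\det(I-zA)=1+c_1z+\dots+c_nz^n$. Then
\begin{equation}\label{ch}
\det A=(-1)^nc_n,\qquad A^*=(-1)^{n-1}(A^{n-1}+c_1A^{n-2}+\dots+c_{n-1}I).
\end{equation}
We fix a bilinear algorithm over $R$ that multiplies matrices of order $n$ in $O(n^\beta)$ operations and depth $O(\log n)$, where $2\le\beta\le3$. The classical algorithm is allowed. The symbol $\Ot$ hides logarithmic factors.

Akritas and Malaschonok \cite{AM} base their parallel computation of the adjoint in a commutative domain on the identity of column replacement. For a column $u$, a row $v$ and $A'=A+uv$, the matrix form of this identity is
\begin{equation}\label{old}
\det(A)\,{A'}^*=\det(A')\,A^*-A^*uvA^*,\qquad \det A'=\det A+vA^*u.
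\end{equation}
So in a domain one passes from $A$ to $A'$ in $O(n^2)$ operations, as long as $\det A\ne0$. The step fails when $\det A$ is zero or a zero divisor. We ask whether its cost can be attained for all matrices over all commutative rings, in parallel and without pivots.

For a single matrix, divisions are now known to be unnecessary. After the work of Kaltofen \cite{Ka} and of Kaltofen and Villard \cite{KV}, Villard \cite{Vi} computed $\chi_A$ over any commutative ring at the cost of matrix multiplication.

For a changing matrix, the fast methods work over fields. Sankowski \cite{Sa04} maintains the determinant and the adjoint of a nonsingular matrix; see \cite{BNS} for later improvements. Frandsen and Sankowski \cite{FS} maintain the characteristic polynomial by a randomized algorithm. It takes $O(\kappa n^2\log n)$ operations per change of rank one, where $\kappa\le n$ is the number of invariant factors. The generic case is developed further in \cite{KS}. Sankowski \cite{Sa05} carried the dynamic determinant and adjoint over to commutative rings by means of power series. This costs an extra factor of about $n$, hence $\Ot(n^3)$ operations per column. As far as we know, nothing better than recomputation by \cite{Vi} has been available for column replacement over a ring.

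\begin{theorem}\label{main}
Let $R$ be any commutative ring and $A\in R^{n\times n}$. There is a deterministic algorithm, using only additions, subtractions and multiplications in $R$, which after $\Ot(n^\beta)$ initial operations executes any sequence of the following commands. The commands arrive one at a time, and the number $k$, $1\le k\le n$, may vary.
\begin{enumerate}
\item[(a)] Given $B\in R^{n\times k}$ and $C\in R^{k\times n}$, replace $A$ by $A+BC$ and return $\chi_A$ and $\det A$.
\item[(b)] Given $X\in R^{n\times k}$, return $A^*X$, or $f(A)X$ for a given polynomial $f$ over $R$ of degree less than $n$.
\end{enumerate}
In the worst case a command takes
$$O(n^2k^{\beta-2}\log^3n\,\log\log n)$$
operations. The depth is $O(\log^3n)$ for (a) and $O(\log^4n)$ for (b).
\end{theorem}

Replacing a column or a row is the case $k=1$, where the bound does not depend on $\beta$.

Over the integers the size of the numbers also matters. For $b$-bit entries, step (\ref{old}) takes $\Ot(n^3b)$ bit operations, and recomputing the determinant by Storjohann's algorithm \cite{St} takes $\Ot(n^\beta b)$. Approximate dynamic determinants, with costs that depend on the condition number, are studied in \cite{ABGZ}. Our method gives the exact value in time softly linear in the size of the matrix.

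\begin{theorem}\label{int}
Let $N,b\ge1$ and $0<\varepsilon<1$. Let $A_0,\dots,A_N$ be nonsingular integer matrices of order $n$ with entries of absolute value at most $2^b$, each obtained from the preceding one by replacing a column. Suppose that they are revealed one at a time and do not depend on the random choices of the algorithm.

There is a randomized algorithm that spends $\Ot(n^\beta b)$ bit operations on $A_0$ and $\Ot(n^2b)$ on each later matrix $A_\tau$, and returns $\det A_\tau$. Any requested entry of $A_\tau^*$ costs a further $\Ot(n^2b)$. The algorithm never returns a wrong value. With probability at most $\varepsilon$ it stops and reports failure. Here $\Ot$ hides a power of $\log(nbN/\varepsilon)$.
\end{theorem}

Several ingredients come from earlier work. We avoid divisions by Strassen's deformation \cite{Str}, applied to block Krylov sequences as in \cite{KV}. From Villard \cite{Vi} we take an essential idea: when such a sequence is lengthened, its terms are kept exact in the deformation parameter, while the data used to continue it are truncated. We also use Woodbury's formula, Newton iteration for structured matrices \cite{Pa}, and gradual rebuilding of data structures \cite{BeS,OL}. What is new is a chain of Krylov sequences that belong to \emph{different} past values of $A$. Wide, short sequences belong to old values, and narrow, long ones to recent values. Each link of the chain can be built without altering the wider ones.

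Section 2 contains the two identities on which the method rests. Section 3 constructs the chain. Section 4 gives the algorithm, the proof of Theorem \ref{main} and an example. Section 5 proves Theorem \ref{int}. Section 6 proves the lower bound and states the limits of the results.

\section{Identities of continuation and of replacement}

Bordering $A$ with zeros does not change $\chi_A$, and it only borders $f(A)X$ with zeros. So we assume $n=2^\ell$, and apply (\ref{ch}) with the original order. Let $e_0,\dots,e_{n-1}$ be the unit columns. Let $J$ be the shift matrix: $Je_i=e_{i+1}$ for $i<n-1$, and $Je_{n-1}=0$.

To the \emph{level} $j$, $0\le j\le\ell$, we attach the numbers $d=d_j=2^j$ and $m=m_j=n/d$, and the matrices
$$V=(e_0,e_d,\dots,e_{n-d}),\qquad W=(e_{d-1},e_{2d-1},\dots,e_{n-1})^T$$
of sizes $n\times m$ and $m\times n$. For a matrix $L$ of order $n$ over a commutative ring, put
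$$G=(I-zL)^{-1}=\sum_{i\ge0}z^iL^i,\qquad h_i=WL^iV,$$
$$K=(V,LV,\dots,L^{d-1}V),\qquad
\bar K=\begin{pmatrix}WL^{d-1}\\ \vdots\\ WL\\ W\end{pmatrix},\qquad
T=\bar KK,\qquad T^+=\bar KL^dK.$$
The last four matrices have order $n$. We number blocks from $0$ to $d-1$. The blocks of $T$ and $T^+$ in position $(a,a')$ are $h_{d-1-a+a'}$ and $h_{2d-1-a+a'}$. Thus $T$ and $T^+$ are block Toeplitz and are determined by $h_0,\dots,h_{3d-2}$.

\begin{theorem}[Identity of continuation]\label{cont}
If $L=J$, then $T=I$. If $T$ is invertible and $D_s=(T^{-1}T^+)^sT^{-1}$, then
\begin{equation}\label{eqcont}
YL^{sd+a}X=(YL^aK)\,D_s\,(\bar KX)=(YK)\,D_s\,(\bar KL^aX)
\end{equation}
for all $s,a\ge0$, every $X$ with $n$ rows and every $Y$ with $n$ columns.
\end{theorem}
\begin{proof}
Let $L=J$ and $0\le a<d$. The columns of $J^aV$ are $e_a,e_{d+a},\dots,e_{n-d+a}$, and the rows of $WJ^{d-1-a}$ are their transposes. So $K$ is a permutation matrix and $\bar K=K^T$.

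If $T$ is invertible, then so are its square factors $\bar K$ and $K$. Hence $T^{-1}T^+=K^{-1}L^dK$ and $D_s=K^{-1}L^{sd}\bar K^{-1}$, which gives (\ref{eqcont}).
\qed
\end{proof}

\noindent{\bf Consequence.} At level $\ell$, where $m=1$ and $d=n$, let $T$ be invertible and let $\chi_L=1+c_1z+\dots+c_nz^n$. Then
\begin{equation}\label{char}
(c_n,\dots,c_1)^T=-T^{-1}(h_{2n-1},\dots,h_n)^T.
\end{equation}
Indeed, the Cayley--Hamilton theorem gives $K(c_n,\dots,c_1)^T=-L^nV$, and we multiply this by $\bar K$.

\begin{theorem}[Identity of replacement]\label{repl}
Let $L'=L+tBC$, where $t$ is a scalar, and let $G'=(I-zL')^{-1}$. Put $\Phi=(I-zt\,CGB)^{-1}$ and
$$P=(V,\ B),\quad Q=\begin{pmatrix}W\\ C\end{pmatrix},\quad
\Psi=(I,\ zt\,WGB\,\Phi),\quad
\Omega=\begin{pmatrix}I\\ zt\,\Phi\,CGV\end{pmatrix}.$$
Then $\Psi$ and $\Omega$ are determined by the blocks of $QGP$, and
\begin{equation}\label{eqrepl}
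WG'=\Psi\,QG,\qquad G'V=GP\,\Omega.
\end{equation}
\end{theorem}
\begin{proof}
The series $\Phi$ exists because $I-zt\,CGB$ has constant term $I$. We have
$$(I-zL')(G+zt\,GB\Phi CG)=I+zt\,B\big((I-zt\,CGB)\Phi-I\big)CG=I.$$
This is Woodbury's formula $G'=G+zt\,GB\Phi CG$. Multiplying it by $W$ on the left, or by $V$ on the right, gives (\ref{eqrepl}).
\qed
\end{proof}

\section{Fundamental theorems}

Now let $t$ be an indeterminate. To a matrix $A$ over $R$ we attach
$$L=(1-t)J+tA.$$
Adding $BC$ to $A$ adds $tBC$ to $L$. The computations of level $j$ take place in the ring
$$S_j=R[t]/(t^{6d}),\qquad d=d_j.$$
By Theorem \ref{cont} we have $T\equiv I\pmod t$. So $T$ is invertible over $S_j$ for every $A$.

Let $k=O(m)$. A \emph{basic product of width $k$} at level $j$ is the product of an $O(m)\times O(m)$ matrix by an $O(m)\times k$ matrix, both with entries of degree $O(d)$ in $S_j[z]$. We give the same name to the transposed format. Consider a block Toeplitz or block Hankel matrix over $S_j$ with $d\times d$ blocks, each of size $O(m)\times O(m)$. Its product with $k$ columns, or with $k$ rows, can be read off from one basic product.

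To compute a basic product, cut the factors into blocks of order $k$ and use Kronecker substitution. This leaves $O(m^2/k^2)$ products of univariate polynomials of degree $O(d^2)$ with coefficients in $R^{k\times k}$. The bilinear algorithm of Cantor and Kaltofen \cite{CK} multiplies polynomials of degree $r$ over any ring without divisions, in $O(r\log r\log\log r)$ operations and depth $O(\log r)$. Since $md=n$, a basic product of width $k$ takes
\begin{equation}\label{basic}
O(n^2k^{\beta-2}\lambda)\ \hbox{ operations in } R,\qquad\lambda=\log n\log\log n,
\end{equation}
and depth $O(\log n)$. These bounds are the same at every level.

The next theorem is a form of structured Newton iteration \cite{Pa}. We prove it to show that it needs no divisions.

\begin{theorem}\label{inv}
From $h_0,\dots,h_{3d-2}$ one can compute two block Toeplitz matrices over $S_j$, with blocks of sizes $m\times2m$ and $2m\times m$, whose product is $T^{-1}$. This takes $O(\log n)$ basic products of width $2m$.
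\end{theorem}
\begin{proof}
Let $Z$ be the block shift, with identity blocks in the positions $(a+1,a)$. Let $Z_1$ be the cyclic block shift, which has one more identity block in position $(0,d-1)$. Since $T$ is block Toeplitz, $Z_1T-TZ$ vanishes outside its first block row and last block column. So we can write down $E$ and $F$, of sizes $n\times2m$ and $2m\times n$, with $Z_1T-TZ=EF$.

Put $\hat E=T^{-1}E$ and $\hat F=FT^{-1}$. Then $T^{-1}Z_1-ZT^{-1}=\hat E\hat F$. Since $Z^d=0$, telescoping gives
\begin{equation}\label{gen}
T^{-1}=\sum_{i=0}^{d-1}(Z^i\hat E)(\hat FZ_1^{-i-1}).
\end{equation}
This is the product of the matrix with block columns $Z^i\hat E$ and the matrix with block rows $\hat FZ_1^{-i-1}$. Both are block Toeplitz.

It remains to find $\hat E$ and $\hat F$. Modulo $t$ they equal $E$ and $F$. Suppose that we know them modulo $t^e$, and let $D$ be the right-hand side of (\ref{gen}) formed from these approximations. Then $D\equiv T^{-1}\pmod{t^e}$, and therefore $2D-DTD\equiv T^{-1}\pmod{t^{2e}}$. We apply $2D-DTD$ to $E$ and to $F$, keeping $D$ in factored form. This takes $O(1)$ basic products and gives $\hat E,\hat F$ modulo $t^{2e}$. After $O(\log n)$ such steps we reach $t^{6d}$.
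\qed
\end{proof}

The \emph{table} of $A$ at level $j$ consists of $h_0,\dots,h_{3d-2}$ and the two factors of $T^{-1}$, all over $S_j$. At level $0$ we have $T=I$ and $T^+=L$, so the table is obtained from $A$ in $O(n^2)$ operations.

For matrices $X$ and $Y$ over $R$, the \emph{right record} of $X$ and the \emph{left record} of $Y$ are
$$WGX\bmod z^{3d}\qquad\hbox{and}\qquad YGV\bmod z^{3d},$$
with coefficients in $S_j$. They depend on $A$ and on the level.

\begin{theorem}\label{pair}
Let $X\in R^{n\times k}$ and $Y\in R^{k'\times n}$ with $k,k'\le4m$. Suppose that the table of $A$, the right record of $X$ and the left record of $Y$ at level $j$ are given. Then $YGX\bmod z^{6d}$ can be computed exactly, with coefficients in $R[t]$, by $O(1)$ basic products of width $\min(k,k')$.
\end{theorem}
\begin{proof}
We use (\ref{eqcont}) over $S_j$ for $0\le s\le5$ and $0\le a<d$.

If $k\le k'$, we evaluate the first expression from right to left. The matrix $\bar KX$ is part of the right record. The six matrices $D_s\bar KX$ need $O(1)$ multiplications by block Toeplitz matrices. The matrices $YL^aK$, stacked for all $a$, form a block Hankel matrix whose blocks $YL^{a+a'}V$ lie in the left record. One more basic product for each $s$ therefore gives the terms for all $a$.

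If $k'<k$, we evaluate the second expression from left to right. Here $YK$ is part of the left record. The matrices $\bar KL^aX$, placed side by side, form a block Toeplitz matrix whose blocks lie in the right record.

In both cases we obtain $YL^iX$ modulo $t^{6d}$ for all $i<6d$. The entries of $YL^iX$ have degree at most $i$ in $t$, so these residues are the exact values.
\qed
\end{proof}

Because the result is exact, it can be used in the ring $S_{j+1}$, which has twice the precision. We now join consecutive levels and let the matrix change between them.

A \emph{node} of level $0$ for a matrix $A$ is the table of $A$ at level $0$. A node of level $j\ge1$ for a matrix $A'$ has a \emph{parent}, which is a node of level $j-1$ for some matrix $A$ with
$$A'=A+BC,\qquad B\in R^{n\times r},\quad C\in R^{r\times n},\quad r\le3m_j.$$
Let $G$ and $G'$ belong to $A$ and $A'$. Form $P,Q,\Psi,\Omega$ as in Theorem \ref{repl}, with the matrices $V,W$ of level $j$. Then $P$ and $Q$ are matrices over $R$, with at most $4m_j$ columns and rows respectively. The node stores
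\begin{enumerate}
\item the right record of $P$ and the left record of $Q$ at the parent, that is, for the matrix $A$ and the level $j-1$;
\item the matrices $\Psi$ and $\Omega$ modulo $z^{3d_j}$, over $S_j$;
\item the table of $A'$ at level $j$.
\end{enumerate}

\begin{theorem}\label{node}
Consider a node of level $j$ whose ancestors have all been built.
\begin{enumerate}
\item[(i)] If the node has been built and $k\le4m_j$, then the right record at this node of any $X\in R^{n\times k}$ can be computed in $O(n^2k^{\beta-2}\lambda\log n)$ operations. The same holds for the left record of any $Y\in R^{k\times n}$.
\item[(ii)] If $j\ge1$, the node can be built from $B$, $C$ and its ancestors in $O(n^2m_j^{\beta-2}\lambda\log n)$ operations.
\end{enumerate}
Both computations are division-free straight-line programs of depth $O(\log^2n)$, and neither changes an ancestor.
\end{theorem}
\begin{proof}
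(i) At level $0$ the right record consists of $X$, $LX$ and $L^2X$, which we compute directly.

Let $j\ge1$, and suppose that the right record of $X$ at the parent has been found. The left record of $Q$ at the parent is stored. Theorem \ref{pair}, applied at the parent, gives $QGX$ modulo $z^{6d_{j-1}}=z^{3d_j}$ with exact coefficients. By (\ref{eqrepl}), multiplying by $\Psi$ over $S_j$ gives $WG'X\bmod z^{3d_j}$, the required record.

For a left record, Theorem \ref{pair} and the stored record of $P$ give $YGP$, which we multiply by $\Omega$. In both cases each level takes $O(1)$ basic products of width at most $k$, and (\ref{basic}) gives the bound.

(ii) Item 1 is obtained by applying (i) at the parent to $P$ and $Q$. Theorem \ref{pair} at the parent then gives $QGP\bmod z^{3d_j}$ exactly. The matrix $I-zt\,CGB$ has constant term $I$, so Newton iteration in $z$ inverts it by $O(\log n)$ basic products. This gives $\Phi$, and then $\Psi$ and $\Omega$.

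The matrix $QGV$ is a part of $QGP$. The coefficients of $WG'V=\Psi\,QGV$ modulo $z^{3d_j}$ are the terms $h_i$ for $A'$, and Theorem \ref{inv} completes the table. In all we have used $O(\log n)$ basic products of width $O(m_j)$.
\qed
\end{proof}

\noindent{\bf Consequence.} A node of level $\ell$ for $A$ yields $\chi_A$ in $O(n^2\lambda)$ operations and depth $O(\log n)$. Indeed, (\ref{char}) gives the coefficients of $\chi_L$ modulo $t^{6n}$. They have degree at most $n$ in $t$, so they are exact and we may substitute $t=1$.

\section{The algorithm}

We regard a change $BC$ as the sum of $k$ products of a column of $B$ by the corresponding row of $C$. The \emph{time} $\tau$ is the number of such terms received so far. Thus the current matrix is
$$A_\tau=A_0+u_1v_1+\dots+u_\tau v_\tau.$$
For $i\le0$ we put $u_i=0$, $v_i=0$ and $A_i=A_0$.

For each level $j$ and each integer multiple $\sigma$ of $m_j$ we define a node $(j,\sigma)$ for the matrix $A_\sigma$. For $j\ge1$ its parent is $(j-1,\sigma')$, where $\sigma'$ is whichever of the numbers
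$$\sigma-2m_j,\qquad\sigma-3m_j$$
is divisible by $2m_j=m_{j-1}$. Its matrices $B$ and $C$ consist of the $u_i$ and $v_i$ with $\sigma'<i\le\sigma$. There are at most $3m_j$ of these, as required.

We call the node $(j,\sigma)$ \emph{live} at time $\tau$ if $\tau-3m_j<\sigma\le\tau$. There are three live nodes at each level. The algorithm maintains the following condition.

\begin{quote}
$(*)$ The live nodes of level $0$ are built. For each live node $(j,\sigma)$ with $j\ge1$, at least the fraction $\min\{1,(\tau-\sigma+1)/m_j\}$ of its program from Theorem \ref{node}(ii) has been executed.
\end{quote}

At time $0$ we build all live nodes, level by level. By Theorem \ref{node} this takes $\Ot(n^\beta)$ operations.

\bigskip
\centerline{\bf Algorithm Replace}
\medskip

\noindent{\it Input:} $B\in R^{n\times k}$ and $C\in R^{k\times n}$.

\noindent{\it Stored:} the time $\tau$, the matrix $A_\tau$, the last $3n$ pairs $u_i,v_i$, and the live nodes, including the intermediate results of unfinished ones.

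\smallskip
\noindent 1. Append the columns of $B$ and the rows of $C$ to the list of pairs $u_i,v_i$.

\noindent 2. If the interval $(\tau,\tau+k]$ contains a multiple $\sigma$ of $n$, compute $A_\sigma$ and the node $(0,\sigma)$.

\noindent 3. Compute $A_{\tau+k}=A_\tau+BC$ and set $\tau:=\tau+k$.

\noindent 4. For $j=1,\dots,\ell$ in turn, start or continue the programs of the three live nodes of level $j$ until $(*)$ holds for them.

\noindent 5. Discard the nodes that are not live and the pairs with $i\le\tau-3n$.

\noindent 6. Apply (\ref{char}) at the node $(\ell,\tau)$ and substitute $t=1$.

\smallskip
\noindent{\it Output:} $\chi_{A_\tau}$ and $\det A_\tau$.
\bigskip

\begin{proof}[of Theorem \ref{main}]
(a) We first check that step 4 has the data it needs. Let $(j,\sigma)$ be live at the new time $\tau$, with parent $(j-1,\sigma')$. Then
$$\sigma'\ge\sigma-3m_j>\tau-6m_j=\tau-3m_{j-1},\qquad \tau-\sigma'\ge2m_j=m_{j-1}.$$
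So the parent is live. Level $j-1$ has already been treated, so the second inequality and $(*)$ show that the parent is fully built. By induction the same holds for all ancestors. Since $\sigma'>\tau-3n$, the pairs $u_i,v_i$ used by the node are still stored.

As $m_\ell=1$, condition $(*)$ says that the node $(\ell,\tau)$ is fully built after step 4. The output is correct by the Consequence of Theorem \ref{node}.

Steps 2 and 3 take $O(n^2k^{\beta-2})$ operations. Consider a node $(j,\sigma)$ in step 4. Either $\sigma\le\tau-k$, and the node was live before the command, or $\tau-\sigma+1\le k$. In both cases we execute at most the fraction $\min\{1,k/m_j\}$ of its program, rounded up to a whole instruction. Since $2\le\beta\le3$,
$$m_j^{\beta-2}\min\{1,k/m_j\}\le k^{\beta-2}.$$
Each node therefore costs $O(n^2k^{\beta-2}\lambda\log n)$ operations, and step 4 treats $3\ell$ nodes. This is the stated bound.

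A segment of a straight-line program has depth no greater than the whole program. So each level has depth $O(\log^2n)$, and the command has depth $O(\log^3n)$.

(b) By (\ref{ch}) it suffices to treat $f(x)=\sum_{i<n}f_ix^i$. Let $Y$ be a $k\times n$ matrix of indeterminates. The algorithm is valid over $R[Y]$. Hence Replace, applied to $X$ and $Y$, is a division-free program that computes $\chi_{A+XY}$ from $Y$. We treat $X$ and the stored data as constants of this program and leave the stored data unchanged. We have
$$\frac{\chi_{A+XY}(z)}{\chi_A(z)}=\det\big(I-zY(I-zA)^{-1}X\big)
=1-\sum_{i\ge0}z^{i+1}\,{\rm tr}(YA^iX)+\cdots,$$
where the omitted terms have degree at least two in $Y$. Since $\chi_A(0)=1$, Newton iteration gives the coefficients $g_1(Y),\dots,g_n(Y)$ of $z,\dots,z^n$ in this series without divisions, in $\Ot(n)$ further operations and depth $O(\log^2n)$.

The linear part of $\varphi(Y)=-\sum_{i<n}f_ig_{i+1}(Y)$ is ${\rm tr}(Yf(A)X)$. So the partial derivatives of $\varphi$ at $Y=0$ are the entries of $f(A)X$.

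By the theorem of Baur and Strassen \cite{BS}, a division-free program of length $s$ for a polynomial gives one of length $O(s)$ for all its first partial derivatives. The new program traverses the old one backwards. If the contributions to each intermediate variable are added by a balanced tree, the depth grows by a factor $O(\log s)=O(\log n)$. We evaluate this program at $Y=0$.
\qed
\end{proof}

\subsection{Example}

We show one link of the chain for $n=2$. Let
$$A=\begin{pmatrix}0&1\\0&3\end{pmatrix},\quad B=\begin{pmatrix}2\\0\end{pmatrix},\quad C=(1,\ 0),\quad
A'=\begin{pmatrix}2&1\\0&3\end{pmatrix}.$$
Since $\det A=0$, identity (\ref{old}) does not yield ${A'}^*$.

\smallskip
\noindent 1. At level $1$ we have $V=e_0$, $W=e_1^T$ and $B=2V$. The node of level $0$ for $A$ gives
$$WGV=(1-t)\big(z+3tz^2+(t+8t^2)z^3+\cdots\big),\qquad CGV=1+t(1-t)z^2+\cdots.$$

\noindent 2. Hence $\Phi=1+2tz+4t^2z^2+\cdots$, and (\ref{eqrepl}) gives
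$$WG'V=WGV\,\Phi=(1-t)\big(z+5tz^2+(t+18t^2)z^3+\cdots\big).$$

\noindent 3. By (\ref{char}),
$$T=(1-t)\begin{pmatrix}1&5t\\0&1\end{pmatrix},\qquad
\begin{pmatrix}c_2\\c_1\end{pmatrix}=-T^{-1}(1-t)\begin{pmatrix}t+18t^2\\5t\end{pmatrix}
=\begin{pmatrix}7t^2-t\\-5t\end{pmatrix}.$$

\noindent 4. At $t=1$ we obtain $\chi_{A'}=1-5z+6z^2$. So $\det A'=6$ and ${A'}^*=5I-A'$.

\smallskip
The matrix $T$ vanishes at $t=1$. This does no harm, because $T$ is inverted only modulo a power of $t$.

\section{Integer matrices}

Over the integers, a prime can take the place of $t$. The length of the numbers then plays the part of the degree in $t$.

\begin{proof}[of Theorem \ref{int}]
Add an identity block so that $n$ is a power of two. Let $M=\lceil2nbN/\varepsilon\rceil^c$, where $c$ is a sufficiently large absolute constant. Choose a uniformly random prime $p$ in $[M,2M]$. Sampling with a deterministic primality test finds one in $\Ot(1)$ bit operations, except with probability $\varepsilon/2$, in which case we report failure. Choose a matrix $\Pi$ of order $n$ with independent uniform entries in $\{0,\dots,p-1\}$.

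We run the algorithm of Section 4, attaching to $A_\sigma$ the integer matrix
$$L=A_\sigma\Pi$$
in place of $(1-t)J+tA_\sigma$. A column replacement adds to $L$ the product of a column with entries at most $2^{b+1}$ in absolute value and a row of $\Pi$. We use Theorem \ref{repl} with $t=1$. Two changes are needed in Section 3.

\smallskip
\emph{The rings.} Put $b'=b+\log_2(np)$. All matrices $X,Y$ whose records are used have entries of $O(b')$ bits. So the entries of $YL^iX$ for $i<6d_j$ have $O(d_jb')$ bits, and the coefficients of $\chi_L$ have $O(nb')$ bits. We take $S_j=\mathbb Z/q_j$. Here $q_j$ is a power of $p$ with $O(d_jb')$ bits that exceeds twice an upper bound for the absolute values of these entries, and for $j=\ell$ also of these coefficients.

Exact values were recovered from residues in only two places: in Theorem \ref{pair} and in the use of (\ref{char}). In both we now take the residue of least absolute value. A basic product of width $k$ takes $\Ot(m^2k^{\beta-2}d)$ operations in $S_j$, that is, $\Ot(n^2k^{\beta-2}b)$ bit operations.

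\smallskip
\emph{The start of Newton iteration.} The iteration of Theorem \ref{inv} works with $p$ in place of $t$, once $T^{-1}E$ and $FT^{-1}$ are known modulo $p$. We find them by the block Levinson recursion; see \cite{Ak}. Over a field, it solves a block Toeplitz system with $d\times d$ blocks of order $m$ and $O(m)$ right-hand sides by $O(d^2)$ products and $O(d)$ inversions of blocks, provided that all leading principal block submatrices are nonsingular. Otherwise it meets a singular block, and we report failure. The cost is $\Ot(d^2m^\beta)=\Ot(n^2m^{\beta-2})$ operations modulo $p$. When it succeeds, $T$ is invertible over $S_j$, so Theorem \ref{cont} applies.

\smallskip
Thus a node of level $j$ is built in $\Ot(n^2m_j^{\beta-2}b)$ bit operations. We spread this work over time as in $(*)$. As in Section 4, the initialization costs $\Ot(n^\beta b)$, and each replacement costs $\Ot(n^2b)$ and yields $\chi_L$ exactly.

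One extra initialization, with $I$ in place of $A_0$, gives $\det\Pi$. We report failure if it is zero. Otherwise
$$\det A_\tau=\frac{\det L}{\det\Pi},\qquad A_\tau^*=\frac{\Pi L^*}{\det\Pi}.$$
To find an entry of $A_\tau^*$, let $Y$ be the corresponding row of $\Pi$ and $X$ the corresponding unit column. Theorems \ref{node}(i) and \ref{pair} at the node $(\ell,\tau)$ give $YL^iX$ for all $i<n$. Formula (\ref{ch}) then gives $YL^*X$ by $n$ products of numbers with $O(nb')$ bits. The total is $\Ot(n^2b)$ bit operations.

It remains to bound the probability of failure. By Hadamard's inequality, each $\det A_\tau$ has at most $n(b+\log_2n)$ prime divisors. So $p$ divides one of these determinants with probability $O(Nn(b+\log n)\log M/M)$.

Fix a prime $p$ that divides none of them. Then each of the $N+2$ matrices $\Pi,A_0\Pi,\dots,A_N\Pi$ is uniformly distributed modulo $p$. Over all levels, the matrices $T$ have fewer than $2n$ leading principal block minors. Each is an integer polynomial of degree less than $2n^2$ in the entries of $L$. It equals $1$ at $L=J$ by Theorem \ref{cont}, so it is nonzero modulo $p$. By the Schwartz--Zippel lemma, the probability that one of these minors, or $\det\Pi$, vanishes modulo $p$ is at most $(4(N+2)n^3+n)/p$. For large $c$ the last two probabilities add up to at most $\varepsilon/2$.
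\qed
\end{proof}

\section{Discussion of the algorithm}

For $k=1$, the exponent $2$ in Theorem \ref{main} cannot be lowered, however much is computed in advance. Quadratic lower bounds for such problems are known; see \cite{FS}. We include the short transcendence-degree argument for our model.

\begin{theorem}
Let the entries of $A$, $u$ and $v$ be indeterminates over a field $\mathbb F$, and let $n\ge2$. Consider division-free straight-line programs that may use any elements of $\mathbb F(A)$ at no cost. Such a program needs at least $n^2/2$ operations to compute $\det(A+uv)$. It needs at least $n(n-1)/2$ operations to compute the characteristic polynomial of $A$ with its first column replaced by $u$.
\end{theorem}
\begin{proof}
A program with $s$ operations has at most $2s$ operands from $\mathbb F(A)$. The results of its operations are polynomials in $u,v$ whose coefficients lie in the field generated by these operands. This field has transcendence degree at most $2s$ over $\mathbb F$.

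The coefficients of $\det(A+uv)$ are $\det A$ and the entries of $A^*$. They determine $A=\det(A)(A^*)^{-1}$ rationally, so $2s\ge n^2$.

For the second claim, let $w(x)=(w_1(x),\dots,w_n(x))$ be the first row of $(xI-A)^*$. Expansion along the first column shows that the new characteristic polynomial, in its usual form, is $xw_1(x)-w(x)u$. So the field contains the entries of the matrix $\Gamma$ whose rows are the $n$ coefficients of $w(x)$.

These rows come from the first rows of $I,A,\dots,A^{n-1}$ by a unitriangular transformation. Hence $\Gamma$ is nonsingular, as the specialization $A=J^T$ shows. For $i\ge2$, the $i$th column $a_i$ of $A$ satisfies $w(x)a_i=xw_i(x)$. This is a linear system with matrix $\Gamma$, whose right-hand side consists of entries of $\Gamma$ and zeros. So the field contains the entries of $a_2,\dots,a_n$, and $2s\ge n(n-1)$.
\qed
\end{proof}

Compared with (\ref{old}), Algorithm Replace needs logarithmic factors more operations. In return it applies to singular matrices and to rings with zero divisors, and it gives all coefficients of the characteristic polynomial. Its sequence of operations depends only on $n$ and the numbers $k$. The parallel work can therefore be assigned without looking at the entries, and the search for nonzero minors discussed in \cite{AM} does not arise. Over a field, the bound has neither the factor $\kappa$ nor the randomization of \cite{FS}, and it does not rely on fast matrix multiplication. For $k=n$ it agrees with the bound of \cite{Vi} up to logarithmic factors.

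The results have three limits. First, the adjoint is not stored entry by entry. One column of it costs $\Ot(n^2)$ operations, but all its entries cost $\Ot(n^\beta)$. We do not know whether they can all be listed after each replacement in $\Ot(n^2)$ operations without divisions. Second, changing a single entry costs as much here as changing a column, whereas over a field the determinant can then be maintained in subquadratic time \cite{Sa04,BNS}. Third, the bit bound of Theorem \ref{int} is proved only for nonsingular matrices, and it uses randomness.

\end{document}
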